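# Bootstrap Bands for Debiased Cox Regression with Time-Varying Coefficients: A Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased inference for high-dimensional Cox regression usually assumes proportional hazards for all $p$ covariates. We let every coefficient vary with time. The coefficient vector is $\alpha$-Hölder, at most $s$ coordinates are nonzero at each time, and the active set may change. We assume bounded, well-conditioned covariates, bounded hazards, and overlap for the covariate of interest.

For every $\alpha>0$, we construct a polynomial-time estimator of its cumulative coefficient on the event-time scale. The wild bootstrap and Efron's bootstrap give asymptotically exact bands of width $O_p(n^{-1/2})$ whenever
$$s\log(np)=o\big(n^{2\alpha/(4\alpha+1)}\big).$$
A covariate with few levels, such as a binary treatment, is covered if its own coefficient has Hölder exponent above $1/2$.

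The threshold is sharp. If $p\ge n^2$ and $\log p$ is at most of the threshold order, no estimator is uniformly root-$n$ consistent beyond it, even when the coefficient of interest is constant.

## 1 Introduction

The Cox model [1] is routinely combined with the Lasso when covariates are numerous [2, 3]. A debiasing step then gives confidence intervals for single coefficients [4–8]. Schemet and Friedrich-Welz [9] calibrate these intervals by reweighting score contributions while holding the penalized fit fixed, under the sparsity condition $s\log p=o(\sqrt n)$. They name simultaneous bands for time-varying coefficient processes as a direction for further work.

This extension matters even when only one hazard ratio is of interest. With thousands of covariates, proportional hazards for all of them is hard to defend, and early and late failures may have different predictors. Theory for misspecified models [6] gives inference for a pseudo-true parameter, which need not be the effect under study.

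In fixed dimension, time-varying Cox coefficients are well understood [10–14]. Variable selection has also been studied [15]. To our knowledge, root-$n$ inference has not been established in this model for $p\gg n$.

The obstacle is the accuracy of the initial fit. A sparse $\alpha$-Hölder coefficient vector is estimated with error $r=(s\log p/n)^{\alpha/(2\alpha+1)}$, and the usual one-step analysis leaves a remainder of order $r^2$. This is negligible only if $s\log p\ll n^{(2\alpha-1)/(4\alpha)}$, which rules out $\alpha\le1/2$. We show that no method can avoid this restriction under the usual eigenvalue conditions alone.

Our main result is that overlap moves the boundary, and we locate the new boundary exactly. Overlap means that the covariate of interest still varies when all other covariates are held fixed. Under the assumptions of Section 4, with $p\ge n^2$ and $\log p=O(n^{2\alpha/(4\alpha+1)})$, root-$n$ estimation is possible if and only if
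$$s\log p=O\big(n^{2\alpha/(4\alpha+1)}\big).$$

| Smoothness | Limit of the one-step analysis | Threshold under overlap |
|---|---|---|
| $\alpha=1/2$ | no admissible sparsity | $n^{1/3}$ |
| $\alpha=1$ | $n^{1/4}$ | $n^{2/5}$ |
| $\alpha=2$ | $n^{3/8}$ | $n^{4/9}$ |
| $\alpha\to\infty$ | $n^{1/2}$ | $n^{1/2}$ |

The gain comes from the risk set. Only failures near time $t$ inform the coefficients at $t$, but a positive fraction of the whole cohort is at risk at $t$. We use these subjects to balance several Taylor terms of the relative risk at once.

The construction has several antecedents. Debiasing by a quadratic program is due to Javanmard and Montanari [16] and was developed as residual balancing in [17]. Hirshberg and Wager [18] balance against derivatives, following the average-derivative identity of [19]. Second-order balancing appears in Meza [20], and higher-order orthogonality in [21]. Our lower bounds use sparse mixtures in the manner of Cai and Guo [22]. The resampling schemes follow [9, 23, 24].

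Section 2 defines the model and estimator, and Section 3 constructs the bands. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Data structure and Cox model

A subject has covariates $W=(X,Z)\in\mathbb R^p$, where the scalar $X$ is the covariate of interest. Its failure time $T$ has hazard
$$\lambda(t\mid W)=\lambda_0(t)\exp\{\theta(t)^\top W\},\qquad 0\le t\le1 .$$
We write $\beta(t)=\theta_1(t)$ for the coefficient of $X$. With censoring time $T^c$, we observe $\tilde T=\min(T,T^c,1)$, $\delta=1(T=\tilde T)$ and $W$. Let $N(t)=\delta\,1(\tilde T\le t)$ and $Y(t)=1(\tilde T\ge t)$.

The main sample consists of $n$ independent subjects, with empirical average $\mathbb P_n$. We also set aside a fixed number of independent pilot samples. Each has size $m\ge n/\log n$, and their total size is at most $n$. Put
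$$L=\log(np),\qquad V=sL,\qquad r_m=(V/m)^{\alpha/(2\alpha+1)} .$$

Our target is the cumulative coefficient on the event-time scale,
$$B_n(t)=\int_0^t\beta(u)\,d\bar N(u),\qquad \bar N=\mathbb P_nN .$$
The ratio $B_n(1)/\bar N(1)$ averages $\beta$ over the observed failure times, in the spirit of [25]. It equals $\beta$ when this coefficient is constant. Corollary 1 treats the calendar-time target $\int_0^t\beta(u)\,du$.

### 2.2 Penalized Cox regression

Divide $[0,1]$ into $J=\lceil(m/V)^{1/(2\alpha+1)}\rceil$ equal windows, and let $D=\lceil\alpha\rceil-1$. On a window $I$, let $\phi_0=1,\phi_1,\dots,\phi_D$ be the orthonormal polynomials for the uniform distribution. Write $\theta_\vartheta(t)=\sum_l\vartheta_l\phi_l(t)$, with $\vartheta_l\in\mathbb R^p$.

Using the first pilot sample, minimize $\ell_I(\vartheta)+\mu\|\vartheta\|_1$, where
$$\ell_I(\vartheta)=-\frac Jm\sum_{i=1}^m\int_I\Big[\theta_\vartheta(t)^\top W_i-\log\sum_{j=1}^mY_j(t)e^{\theta_\vartheta(t)^\top W_j}\Big]dN_i(t),\qquad \mu=A\sqrt{JL/m}.$$
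Here $A$ is a tuning constant. The fitted pieces form the pilot $\hat\theta(t)$, whose first coordinate is $\hat\beta(t)$.

### 2.3 Debiased estimator

Fix an integer $k>1+1/(2\alpha)$ and choose $q\in\{1,k\}$. For $\alpha>1/2$, one can take $k=2$. Let $\mathcal F$ consist of the monomials in $(x,z)$ of total degree at most $k$ and degree at most $q$ in $x$, including the constant.

At time $t$, put $\hat e_i=Y_i(t)\exp\{\hat\theta(t)^\top W_i\}$ and $\eta=A\sqrt{L/n}$. Solve
$$\min_{h\in[-A,A]^n}\mathbb P_n(\hat e h^2)\quad\text{subject to}\quad \operatorname{imb}(h):=\max_{f\in\mathcal F}\big|\mathbb P_n[\hat e\{hf(W)-\partial_xf(W)\}]\big|\le\eta. \tag{1}$$
If the program is feasible, its solution is unique on the risk set. Otherwise set $h=0$. Center the solution by
$$\hat h_i(t)=Y_i(t)\{h_i-\mathbb P_n(\hat eh)/\mathbb P_n\hat e\},$$
with $0/0=0$. Given the pilot, these weights are predictable and bounded by $2A$. The debiased estimator is
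$$\hat B(t)=\frac1n\sum_{i=1}^n\int_0^t\{\hat\beta(u)+\hat h_i(u)\}\,dN_i(u).$$

For linear $f$ and centered linear $h$, the constraint in (1) asks for an approximate row of the inverse information matrix. The other monomials remove higher-order bias. Only event times require a solution, and $|\mathcal F|\le(p+1)^k$. The method therefore uses polynomially many convex programs of polynomial size.

### 2.4 Covariates with few levels

The choice $q=k$ needs at least $k+1$ levels of $X$. For other covariates we take $q=1$, assume that $\beta$ has Hölder exponent $\alpha_1>1/2$, and first refine $\hat\beta$.

In one refinement step, compute $\hat h$ on a fresh pilot sample, with tolerance $A\sqrt{L/m}$. Divide $[0,1]$ into $\lceil n^{1/(2\alpha_1+1)}\rceil$ equal bins. On each bin, replace $\hat\beta$ by the average of $\hat\beta(\tilde T_i)+\hat h_i(\tilde T_i)$ over its failures, or by zero if it has none. The other coordinates of $\hat\theta$ are unchanged.

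We perform $j_0$ steps, where $j_0$ is the smallest integer with $2^{j_0}\alpha/(4\alpha+1)>1/4$. One step suffices if $\alpha>1/4$.

## 3 Bootstrap inference

### 3.1 Wild bootstrap and Efron's bootstrap

Let $\psi_i=\delta_i\hat h_i(\tilde T_i)$ and
$$\mathbb G^*(t)=n^{-1/2}\sum_{i=1}^n\xi_i\psi_i\,1(\tilde T_i\le t).$$
For the wild bootstrap, the $\xi_i$ are independent draws from a fixed law with mean zero and variance one. For Efron's bootstrap, $(\xi_i+1)_{i\le n}$ is multinomial with $n$ trials and equal probabilities. As in [9], nothing is refitted.

### 3.2 Confidence band construction

Let $c^*$ and $c_1^*$ be the conditional $(1-\gamma)$-quantiles of $\sup_t|\mathbb G^*(t)|$ and $|\mathbb G^*(1)|$. The simultaneous band for $B_n$ is
$$\hat B(t)\pm c^*/\sqrt n,\qquad 0\le t\le1. \tag{2}$$
If $\beta$ is constant, its confidence interval is
$$\{\hat B(1)\pm c_1^*/\sqrt n\}/\bar N(1). \tag{3}$$

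## 4 Asymptotic justification

The constants $\alpha,\alpha_1,k,K$ are fixed, whereas $p$, $s$ and the law may depend on $n$. The upper bounds hold along every sequence of laws satisfying the assumptions, and hence uniformly.

**(A1) Sampling and censoring.** Subjects are i.i.d., $T\perp T^c\mid W$, $\|W\|_\infty\le1$ and $P(\tilde T=1\mid W)\ge1/K$. The baseline hazard is measurable with values in $[1/K,K]$.

**(A2) Sparsity.** For every $t$, $\|\theta(t)\|_0\le s$ and $|\theta(t)^\top W|\le K$ almost surely.

**(A3) Smoothness.** The derivatives of $\theta$ of orders $1,\dots,D$ have Euclidean norm at most $K$, and
$$\|\theta^{(D)}(t)-\theta^{(D)}(u)\|_2\le K|t-u|^{\alpha-D}.$$

**(A4) Design.** For all $v\in\mathbb R^p$,
$$\operatorname{Var}(v^\top W)\ge\|v\|_2^2/K,\qquad E|v^\top W|^{k+1}\le K\|v\|_2^{k+1}.$$

**(A5) Overlap.** Outside a set of $Z$ of probability at most $1/n$, the conditional second-moment matrix of $(1,X,\dots,X^q)$ given $Z$ has smallest eigenvalue at least $1/K$.

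**(A6) Only for $q=1$.** For some $\alpha_1\in(1/2,1]$, $|\beta(t)-\beta(u)|\le K|t-u|^{\alpha_1}$.

For a binary treatment, (A5) is the usual positivity condition. If $\alpha>1/2$, then (A6) follows from (A3). We assume no model for $X$ given $Z$, no model for censoring, and no sparsity of an inverse information matrix. Throughout, $A$ is a sufficiently large constant depending only on $\alpha,k,K$.

**Theorem 1 (Root-$n$ rate).** *Assume (A1)–(A6) and $V=O(m^{2\alpha/(4\alpha+1)})$. Then*
$$\sup_t|\hat B(t)-B_n(t)|=O_p(n^{-1/2}).$$

The bias is bounded by the $\ell_1$ error $\sqrt s\,r_m$ of the pilot times the imbalance $\sqrt{L/n}$, plus negligible Taylor remainders. This product is $O(n^{-1/2})$ when $Vr_m^2=O(1)$, which is the stated condition.

**Theorem 2 (Bootstrap validity).** *Assume (A1)–(A6) and $V=o(m^{2\alpha/(4\alpha+1)})$. For either bootstrap, $c^*=O_p(1)$, and the band (2) contains the whole path $B_n$ with probability tending to $1-\gamma$. If $\beta$ is constant, the coverage of (3) also tends to $1-\gamma$.*

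If $V=o(n^{2\alpha/(4\alpha+1)})$, the condition holds for some $m=o(n)$. The pilot then uses a vanishing fraction of the subjects.

For calendar time, let $g(t)=\lambda_0(t)E[Y(t)e^{\theta(t)^\top W}]$ be the subdensity of observed failures. Let $\hat g$ be its histogram estimator from a pilot sample, with $\lceil\sqrt m\rceil$ equal bins, truncated to $[e^{-K}/K^2,Ke^K]$.

**Corollary 1 (Calendar time).** *Assume the conditions of Theorem 2 with $q=1$ and $\alpha>1/2$, and suppose $|\lambda_0(t)-\lambda_0(u)|\le K|t-u|^{1/2}$. Replace $\psi_i$ by $\psi_i/\hat g(\tilde T_i)$ and $\hat B$ by*
$$\hat B^\circ(t)=\int_0^t\hat\beta(u)\,du+\frac1n\sum_i\int_0^t\frac{\hat h_i(u)}{\hat g(u)}\,dN_i(u).$$
*Then (2) has width $O_p(n^{-1/2})$ and asymptotic simultaneous coverage $1-\gamma$ for $\int_0^t\beta(u)\,du$.*

The next result applies to all estimators, whatever their computational cost.

**Theorem 3 (Lower bounds).** *Let $K$ be sufficiently large in terms of $\alpha$ and $k$. Suppose $p\ge n^2$, $s\ge3$, $V\le\sqrt n$ and $sr_n^2\le1$. There is $c>0$ such that the following hold for all estimators based on $2n$ subjects.*

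*(a) Over laws satisfying (A1)–(A6) with constant $\beta$,*
$$\liminf_n\ \sup_PP\Big\{|\tilde\beta-\beta|\ge c\,(V/n)^{(4\alpha+1)/(4\alpha+2)}\Big\}\ge\tfrac12 .$$
*For $q=1$, this remains true when $X$ is binary.*

*(b) Over laws required to satisfy only (A1)–(A4),*
$$\liminf_n\ \sup_PP\big\{|\tilde B-B_n(1)|\ge c\,r_n^2\big\}\ge\tfrac12 .$$

**Corollary 2 (Sharp threshold).** *Let $K$ be sufficiently large, $p\ge n^2$, $s\ge3$ and $\log p=O(n^{2\alpha/(4\alpha+1)})$. Under (A1)–(A6), a uniformly root-$n$ consistent estimator of $B_n$ from $2n$ subjects exists if and only if*
$$s\log p=O\big(n^{2\alpha/(4\alpha+1)}\big).$$
*The same criterion holds for estimating a constant $\beta$. Under (A1)–(A4) alone, no such estimator of $B_n$ exists if $s\log p/n^{(2\alpha-1)/(4\alpha)}\to\infty$. In particular, none exists for $\alpha\le1/2$.*

## 5 Discussion

A score bootstrap with a fixed penalized fit remains valid without proportional hazards, provided its contributions are balanced on the risk set. Under (A1)–(A6), any positive smoothness of the nuisance coefficients permits polynomially growing sparsity. As smoothness increases, the threshold approaches the familiar $\sqrt n$.

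The results have several limits. The lower bounds use active sets that change with time. The upper bounds also cover a fixed active set, but we do not claim sharpness in that smaller model. The covariate of interest is fixed in advance, so coverage is not conditional on selection. Tuning uses the smoothness exponents, $K$ and an upper bound $s$. Adaptive tuning, the optimal variance and finite-sample performance remain to be studied.

# Supplementary Material

## S1 Asymptotic justification for the estimator and the bootstrap

### S1.1 Counting-process setup

The processes
$$M_i(t)=N_i(t)-\int_0^tY_i(u)e^{\theta(u)^\top W_i}\lambda_0(u)\,du$$
are orthogonal martingales. By (A1)–(A2), the failure subdensity $g$ lies in $[e^{-K}/K^2,Ke^K]$. Positive constants $c,C$ depend only on the fixed constants and on $A$.

Besides the inequalities of Hoeffding, Bernstein and Doob, we use four standard facts [26–29].

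* **(F1)** A martingale starting at zero, with jumps bounded by $b$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$.
* **(F2)** Square-integrable martingales starting at zero converge weakly to $\mathbb B\circ H$, with $\mathbb B$ a Brownian motion, if they satisfy the Lindeberg condition and their predictable variations converge in probability to a continuous deterministic $H$.
* **(F3)** A function of $n$ independent variables that changes by at most $b$ when one variable is replaced has variance at most $nb^2$.
* **(F4)** For i.i.d. pairs $(U_i,T_i)$ with $|U_i|\le b$, the centered process $\sum_{i\le n}U_i1(T_i\le t)$ has expected supremum norm at most $Cb\sqrt n$.

### S1.2 The penalized fit

**Lemma S1.** *Assume (A1)–(A4) and $sr_m^2\to0$. With probability tending to one, the fit of Section 2.2 satisfies*
$$\sup_t\|\hat\theta(t)-\theta(t)\|_2\le Cr_m,\qquad\sup_t\|\hat\theta(t)-\theta(t)\|_1\le C\sqrt s\,r_m .$$

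*Proof.* Write $r=r_m$ and $\epsilon=\sqrt{L/m}$. Then $\mu\asymp r/\sqrt s$, $s\epsilon\le\sqrt s\,r\to0$ and $m/J\gg L$.

*Step 1: Approximation.* On a window $I$, let $\theta^\circ=\theta_{\vartheta^\circ}$ interpolate $\theta$ at $D+1$ equally spaced points. The support $S$ of $\vartheta^\circ$ has size at most $(D+1)^2s$. Interpolation reproduces the Taylor polynomial, so $\|\theta^\circ(t)-\theta(t)\|_2\le CJ^{-\alpha}\le Cr$. This difference is $(D+2)s$-sparse, so its $\ell_1$ norm is at most $C\sqrt s\,r$.

*Step 2: Concentration.* With probability tending to one, the following hold in all windows.

1. All entries of the pilot averages of $WW^\top$, $Y(1)WW^\top$, $Y(1)W$ and $Y(1)$ are within $C\epsilon$ of their means.
2. The eigenvalues of $(J/m)\sum_i\int_I\phi\phi^\top dN_i$ lie in $[c,C]$.
3. All coordinates of $(J/m)\sum_i\int_I\phi_l(t)\{W_i-\bar W(t,\theta(t))\}dN_i(t)$ are at most $\mu/2$ in absolute value.

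Here $\bar W(t,b)$ is the risk-set mean with weights proportional to $Y_i(t)e^{b^\top W_i}$. Statement 1 follows from Hoeffding's inequality. Statement 2 follows from Bernstein's inequality and the bounds on $g$. The sums in statement 3 have compensator zero, and their jumps and predictable variations are at most $CJ/m$, so (F1) applies. In each case we take a union bound.

If $\max_i|b^\top W_i|\le K+1$, the normalized risk-set weights lie between $cY_i(1)/m$ and $C/m$. By statement 1, (A1) and (A4), the risk-set covariance therefore satisfies
$$c\|u\|_2^2-C\epsilon\|u\|_1^2\le u^\top\hat\Sigma(t,b)u\le C\|u\|_2^2+C\epsilon\|u\|_1^2 . \tag{S1}$$

*Step 3: Basic inequality.* Fix $R$ and let $\|v\|_1\le R\sqrt s\,r$. For large $n$, (S1) applies on the segments from $\theta$ to $\theta^\circ$ and from $\theta^\circ$ to $\theta_{\vartheta^\circ+v}$. Since $\hat\Sigma$ is the derivative of $\bar W$ in $b$, the Cauchy–Schwarz inequality gives
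$$|\theta_v(t)^\top\{\bar W(t,\theta(t))-\bar W(t,\theta^\circ(t))\}|\le Cr(\|v\|_2+\sqrt\epsilon\,\|v\|_1).$$
Both $r\sqrt\epsilon$ and $\epsilon\|v\|_1$ are $o(\mu)$. Taylor's formula and statements 2–3 now yield
$$\ell_I(\vartheta^\circ+v)-\ell_I(\vartheta^\circ)\ge c\|v\|_2^2-Cr\|v\|_2-\tfrac34\mu\|v\|_1 .$$
If the penalized objective at $\vartheta^\circ+v$ does not exceed its value at $\vartheta^\circ$, then
$$c\|v\|_2^2+\tfrac14\mu\|v\|_1\le2\mu\|v_S\|_1+Cr\|v\|_2\le Cr\|v\|_2 .$$
Thus $\|v\|_2\le Cr$ and $\|v\|_1\le C_1\sqrt s\,r$, with constants independent of $R$.

Take $R=2C_1$. A minimizer outside the ball would, by convexity, produce a boundary point violating this bound. Hence every minimizer obeys both bounds. The lemma follows because the $\phi_l$ are bounded. ∎

### S1.3 Balance and bias

Condition on the pilot and write $\Delta=\theta-\hat\theta=(\Delta_1,\Delta_Z)$. Suppose that, for all $t$,
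$$\|\Delta(t)\|_1\le\rho\le1,\qquad\|\Delta_Z(t)\|_2\le r_Z,\qquad|\Delta_1(t)|\le r_X .$$
Define the drift
$$d(t)=\mathbb P_n\big[Y(t)e^{\theta(t)^\top W}\{\hat h(t)-\Delta_1(t)\}\big].$$
It always satisfies $|d(t)|\le C$.

**Lemma S2.** *Assume (A1), (A2), (A4) and (A5). For each $t$, with probability at least $1-Cn^{-3}$, some $h^\circ\in[-A,A]^n$ has $\operatorname{imb}(h^\circ)\le\eta/2$, and*
$$|d(t)|\le C\big(\rho\eta+r_Z^{k+1}+r_X^{q+1}+n^{-1}\log n\big).$$
*On a fresh sample of size $m$, the same holds with $\eta=A\sqrt{L/m}$ and last term $m^{-1}\log n$.*

*Proof.* Fix $t$ and define
$$\nu_z(dx)=P(\tilde T\ge t\mid x,z)\,e^{\hat\theta(t)^\top(x,z)}P(dx\mid z).$$
Its density with respect to $P(dx\mid z)$ lies in $[e^{-K-1}/K,e^{K+1}]$. Outside the exceptional set of (A5), there is therefore a polynomial $h^\circ(\cdot,z)$ of degree at most $q$ such that
$$\int h^\circ(x,z)\,x^l\,\nu_z(dx)=\int\partial_x(x^l)\,\nu_z(dx),\qquad l=0,\dots,q .$$
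Its coefficients are bounded in terms of $k$ and $K$ alone. Set $h^\circ=0$ on the exceptional set.

For every $f\in\mathcal F$, the bounded variable $\hat e(h^\circ f-\partial_xf)$ then has mean $O(1/n)$. Hoeffding's inequality and $|\mathcal F|\le(p+1)^k$ give the first claim for large $A$.

On this event (1) is feasible. The constraint for $f=1$ gives $|\mathbb P_n(\hat eh)|\le\eta$. Since $|f(W)|\le1$, centering yields
$$\mathbb P_n(\hat e\hat h)=0,\qquad\operatorname{imb}(\hat h)\le2\eta .$$
Let $Q(w)$ be the part of the power series of $e^{\Delta^\top w}$ formed by monomials in $\mathcal F$. The absolute values of its nonconstant coefficients sum to at most $e^\rho-1\le2\rho$. Hence
$$|\mathbb P_n[\hat e(\hat hQ-\partial_xQ)]|\le4\rho\eta .$$

Put $\zeta=\Delta_Z^\top Z$. Taylor's formula and Young's inequality give, for both choices of $q$,
$$|e^{\Delta^\top W}-Q(W)|+|\Delta_1e^{\Delta^\top W}-\partial_xQ(W)|\le C(|\zeta|^{k+1}+|\Delta_1|^{q+1}).$$
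Since $|\zeta|\le1$, Bernstein's inequality and (A4) give $\mathbb P_n|\zeta|^{k+1}\le C(r_Z^{k+1}+n^{-1}\log n)$ with probability at least $1-n^{-3}$. The bound follows from
$$d(t)=\mathbb P_n[\hat e(\hat h-\Delta_1)e^{\Delta^\top W}].$$
The argument for a sample of size $m$ is identical. ∎

**Lemma S3.** *Under the conditions of Theorem 1, the final pilot satisfies, with probability tending to one, deterministic bounds with*
$$\rho\sqrt L=O(1),\qquad r_Z^{k+1}+r_X^{q+1}=o(n^{-1/2}). \tag{S2}$$
*For $q=1$, one can take $r_X=n^{-1/4-\varepsilon}$ for some $\varepsilon>0$. Under the conditions of Theorem 2, also $\rho\sqrt L\to0$.*

*Proof.* We have $Vr_m^2=O(1)$, and $Vr_m^2\to0$ under the conditions of Theorem 2. In particular, $sr_m^2\to0$. Also $r_m=O(m^{-\alpha/(4\alpha+1)})$. Since $(k+1)\alpha/(4\alpha+1)>1/2$ and $m\ge n/\log n$, it follows that $r_m^{k+1}=o(n^{-1/2})$. Lemma S1 settles the case $q=k$.

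For $q=1$, consider a refinement step with bins of length $\ell$. For $t$ in a bin $I$,
$$\hat\beta_{\rm new}(t)-\beta(t)=\frac{\sum_i\int_I(\hat h_i-\Delta_1)\,dM_i+m\int_Id(u)\lambda_0(u)\,du}{\sum_i\int_IdN_i}+O(\ell^{\alpha_1}).$$
With probability tending to one, all denominators exceed $cm\ell$, and all martingale terms are at most $C\sqrt{m\ell\log n}$ in absolute value by (F1). By Fubini's theorem and Markov's inequality, the times at which Lemma S2 fails have Lebesgue measure at most $n^{-2}$, with probability at least $1-C/n$.

In this step $\rho\le C\sqrt s\,r_m+r_X$. Therefore $\rho\eta\le Cm^{-1/2}+r_X^2+CL/m$, where $L=O(\sqrt n)$. Because $\alpha_1>1/2$, we obtain
$$\sup_t|\hat\beta_{\rm new}(t)-\beta(t)|\le C(r_X^2+n^{-1/4-\varepsilon'})$$
for some $\varepsilon'>0$. After $j_0$ steps the error is at most $n^{-1/4-\varepsilon}$ for some $\varepsilon>0$. Then $r_X^2=o(n^{-1/2})$ and $r_X\sqrt L\to0$, which proves the claims. ∎

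**Proof of Theorem 1.** Condition on a pilot satisfying (S2). For a pilot-measurable function $\omega$ with values in $[c,C]$, define
$$\mathbb G_n(t)=n^{-1/2}\sum_i\int_0^t\omega(\hat h_i-\Delta_1)\,dN_i .$$
For $\omega=1$, this is $\sqrt n(\hat B-B_n)$. Let $\mathbb M_n$ be the same expression with $dM_i$ in place of $dN_i$. Then
$$\mathbb G_n(t)=\mathbb M_n(t)+\sqrt n\int_0^t\omega(u)d(u)\lambda_0(u)\,du .$$
Integrating the bound of Lemma S2 gives
$$E\sup_t|\mathbb G_n(t)-\mathbb M_n(t)|\le C\rho\sqrt L+o(1). \tag{S3}$$
The integrands are bounded, so Doob's inequality gives $E\sup_t\mathbb M_n(t)^2\le C$. The theorem follows. ∎

### S1.4 Consistency of the variance

We do not show that the weights converge. It suffices that the optimal value of (1) concentrates.

**Lemma S4.** *Under the conditions of Theorem 1, fix pilots satisfying (S2). For large $n$ there are deterministic measurable functions $v_n$ with values in $[c,C]$ such that*
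$$\sup_tE\big|\mathbb P_n[Y(t)e^{\theta(t)^\top W}\hat h(t)^2]-v_n(t)\big|\to0 .$$

*Proof.* Let $\Gamma=A^2e^{K+1}$, which bounds the objective in (1). Define
$$\Phi(t)=\min_{h\in[-A,A]^n}\Big\{\mathbb P_n(\hat eh^2)+\frac{2\Gamma}{\eta}\big(\operatorname{imb}(h)-\eta\big)_+\Big\}.$$
Replacing one subject changes the expression in braces by at most $C/(n\eta)$, uniformly in $h$. By (F3),
$$\operatorname{Var}\Phi(t)\le C/(n\eta^2)\le C/L\to0 .$$

On the event of Lemma S2, $\Phi(t)$ equals the optimal value of (1). Indeed, suppose $\operatorname{imb}(h)=\eta+x$ with $x>0$, and put $w=x/(x+\eta/2)$. Then $(1-w)h+wh^\circ$ is feasible. By convexity, its objective exceeds that of $h$ by at most $w\Gamma\le2\Gamma x/\eta$.

On the same event, the constraint for the monomial $f(x,z)=x$ and the Cauchy–Schwarz inequality give
$$(\mathbb P_n\hat e-\eta)_+^2/\mathbb P_n\hat e\le\Phi(t)\le\Gamma .$$
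Moreover, $\mathbb P_n\hat e\ge c$ with probability tending to one, and $0\le\Phi\le C/\eta$ always. Thus $v_n(t)=E\Phi(t)$ lies in $[c,C]$.

Finally, centering changes the objective by $\{\mathbb P_n(\hat eh)\}^2/\mathbb P_n\hat e\le A\eta$. Replacing $\hat\theta$ by $\theta$ in the exponential changes it by $O(\rho)$. Both changes tend to zero. ∎

### S1.5 Validity of the bootstrap

**Proof of Theorem 2.** It suffices to treat every deterministic sequence of pilots satisfying the bounds of Lemma S3. We retain the weight $\omega$ and put $\psi_i=\delta_i\omega(\tilde T_i)\hat h_i(\tilde T_i)$.

*Step 1: Sampling distribution.* The functions $H_n(t)=\int_0^t\omega^2v_n\lambda_0\,du$ are uniformly Lipschitz, and $H_n(1)\ge c$. Every subsequence has a further subsequence on which they converge uniformly to a continuous $H$ with $H(1)>0$. We work along such a subsequence.

Lemma S4 and $r_X\to0$ show that $\langle\mathbb M_n\rangle\to H$ uniformly in probability. The jumps of $\mathbb M_n$ are $O(n^{-1/2})$. By (F2) and (S3), $\mathbb G_n\Rightarrow\mathbb B\circ H$.

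*Step 2: Wild bootstrap.* The process $n^{-1}\sum_i\psi_i^2\,1(\tilde T_i\le t)$ differs from its compensator by a martingale with variance $O(1/n)$. By Lemma S4, it also converges uniformly in probability to $H$.

Given the data, this process is the variance function of $\mathbb G^*$, which has independent centered increments. The Lindeberg condition holds because the $\psi_i$ are bounded and the multiplier law is fixed. By (F2), $\mathbb G^*\Rightarrow\mathbb B\circ H$ conditionally, in probability.

*Step 3: Efron's bootstrap.* Draw indices uniformly with replacement, and let $\Pi$ be an independent Poisson variable with mean $n$. The first $n$ draws give Efron's weights. The first $\Pi$ draws give independent Poisson counts with mean one, to which Step 2 applies after centering.

The two processes differ by $n^{-1/2}$ times a sum over $|\Pi-n|=O_p(\sqrt n)$ draws. Each draw has conditional mean
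$$n^{-1}\sum_i\psi_i1(\tilde T_i\le t)=n^{-1/2}\mathbb G_n(t)+O(r_X)=o_p(1),$$
uniformly in $t$. The centered sum is uniformly $O_p(n^{1/4})$ by (F4). Hence the two processes have the same conditional limit.

*Step 4: Coverage.* Both $\sup_t|\mathbb B(H(t))|$ and $|\mathbb B(H(1))|$ have continuous, strictly increasing distribution functions on $(0,\infty)$. The bootstrap quantiles therefore converge to their quantiles, and the coverages converge to $1-\gamma$. The initial subsequence was arbitrary, which proves the theorem. ∎

**Proof of Corollary 1.** For $u<t$, the assumptions give
$$|g(t)-g(u)|\le C|t-u|^{1/2}+CP(u\le\tilde T<t).$$
The integrated bias and integrated standard deviation of the histogram are thus both $O(m^{-1/4})$. Truncation does not increase its error. With $\omega=1/\hat g$,
$$\hat B^\circ(t)-\int_0^t\beta\,du=\frac{\mathbb G_n(t)}{\sqrt n}+\int_0^t\omega\Delta_1\,(d\bar N-g\,du)+\int_0^t\Delta_1(\omega g-1)\,du .$$
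Uniformly in $t$, the second term is $O_p(r_Xn^{-1/2})$ by (F4), and the third is $O_p(r_Xm^{-1/4})$. Both are $o_p(n^{-1/2})$ by Lemma S3. The proof of Theorem 2 applies with this $\omega$. ∎

## S2 Lower bounds

### S2.1 Proof of Theorem 3(a)

*Step 1: Construction.* Put $r=r_n$, $s_0=\lfloor(s-1)/2\rfloor\ge s/4$ and $J=\lceil(n/V)^{1/(2\alpha+1)}\rceil$. For a small constant $c_0>0$, let
$$a^2=c_0JL/n,\qquad b^2=c_0L/n,\qquad\kappa=s_0(J+1).$$
Since $r^2\le VJ/n\le2r^2$, we have
$$sa^2\le2c_0r^2,\qquad(sa)^2\le2c_0,\qquad\kappa b^2\le2c_0r^2 .$$
Also $r^2\le n^{-\varepsilon_0}$ with $\varepsilon_0=\alpha/(2\alpha+1)$, because $V\le\sqrt n$.

Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(u-j)=1$. Form $\kappa$ disjoint groups of coordinates of $Z$, each of size $p_0=\lfloor(p-1)/\kappa\rfloor$. Assign $s_0$ groups to each $j=0,\dots,J$. For a coordinate $l$ in a group assigned to $j$, put $a_l(t)=a\chi(Jt-j)$.

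Let $S$ contain one uniformly chosen coordinate from each group. Then $\sum_{l\in S}a_l(t)=s_0a$ for every $t\in[0,1]$.

Under $P_S$, let $X$ be uniform on $[-1,1]$, or on $\{-1,1\}$ for the binary claim. Given $X$, let the $Z_l$ be independent signs, with mean $bX$ for $l\in S$ and mean zero otherwise. The failure hazard is
$$\lambda(t\mid W)=e^{\beta X}\prod_{l\in S}\{1+a_l(t)Z_l\},\qquad\beta=-s_0ab .$$
For small $c_0$ it lies in $[1/2,2]$. Take the censoring hazard to be $4-\lambda(t\mid W)$. Then $\tilde T$ is an exponential variable of rate 4, stopped at 1 and independent of $W$. Given $W$ and $\tilde T=t<1$, the indicator $\delta$ is Bernoulli with mean $\lambda(t\mid W)/4$.

Let $P_0$ be the corresponding law with $a=b=0$. Under $P_0$, the coefficient of $X$ is zero. Under every $P_S$,
$$|\beta|\ge\frac{c_0}{4}\frac{V\sqrt J}{n}\ge\frac{c_0}4(V/n)^{(4\alpha+1)/(4\alpha+2)} . \tag{S4}$$

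*Step 2: Verification of the assumptions.* For $z=\pm1$, we have $1+az=\sqrt{1-a^2}\,e^{z\operatorname{artanh}a}$. Thus $P_S$ is a Cox model with nuisance coefficients $\operatorname{artanh}a_l(t)$, $l\in S$, and baseline hazard $\prod_{l\in S}\{1-a_l(t)^2\}^{1/2}$. At most $2s_0+1\le s$ coefficients are nonzero at any time, and $\|\theta(t)\|_1\le C$. This gives (A1) and (A2). Condition (A6) is immediate.

For $j\le D+1$,
$$\|\theta^{(j)}(t)\|_2\le C\sqrt s\,aJ^j\le CJ^{j-\alpha},$$
which gives (A3). Next, $E(v^\top W\mid X)=(v_1+b\sum_{l\in S}v_l)X$, and $b\sqrt\kappa\to0$. Conditionally on $X$, the remainder is a weighted sum of independent, centered, bounded variables with variances at least $1-b^2$. This gives (A4).

The conditional density of $X$ given $Z$, relative to its marginal law, is proportional to $\prod_{l\in S}(1+bxZ_l)$. It is bounded above and below when $|b\sum_{l\in S}Z_l|\le1$. By Hoeffding's inequality, this event fails with probability at most $2e^{-c/r^2}\le1/n$ for large $n$. Hence (A5) holds. The same checks cover $P_0$.

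*Step 3: A reference law.* Let $\bar P$ retain the law of $(X,\tilde T,\delta)$ under $P_S$, but make $Z$ an independent vector of uniform signs. It does not depend on $S$. By the choice of $\beta$, its failure hazard is
$$\bar\lambda(t,x)=e^{\beta x}\prod_{l\in S}\{1+a_l(t)bx\}=\exp\{O(sa^2b^2)\}.$$
The Kullback–Leibler divergence of $\bar P^{\otimes2n}$ from $P_0^{\otimes2n}$ is therefore at most $Cn(sa^2b^2)^2\le Cr^4L^2/n\to0$.

*Step 4: The mixture.* Write $\mathcal L_S=dP_S/d\bar P$. For two supports, put $I=S\cap S'$. Integrating out the coordinates outside $I$ gives
$$\bar E(\mathcal L_S\mathcal L_{S'})=\bar E\mathcal L_I^2,$$
where $\mathcal L_I$ is the likelihood ratio of $(X,Z_I,\tilde T,\delta)$, which is the same under both supports. It equals $\prod_{l\in I}(1+bXZ_l)$ times, on $\{\tilde T<1\}$, the Bernoulli likelihood ratio for means $\lambda_I/4$ and $\bar\lambda/4$. Here
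$$\lambda_I=\bar\lambda\prod_{l\in I}\frac{1+a_lZ_l}{1+a_lbX}.$$

Given $X$, the factor $\prod_{l\in I}(1+bXZ_l)^2$ has mean at most $(1+b^2)^{|I|}$. Tilting by this factor leaves the $Z_l$ independent, with means at most $2b$ in absolute value. Both hazards lie in $[1/2,2]$, so the Bernoulli chi-square divergence is at most $C\log^2(\lambda_I/\bar\lambda)$. Its tilted expectation at time $t$ is at most
$$C\Big\{\sum_Ia_l^2+\Big(b\sum_Ia_l\Big)^2+\Big(\sum_Ia_l^2\Big)^2\Big\}\le C\sum_Ia_l(t)^2 .$$
The last inequality uses that at most $s$ terms are nonzero, $sb^2\le1$ and $sa^2\le1$. Since $\int a_l^2\,dt\le2a^2/J=2b^2$, we conclude that
$$\bar E(\mathcal L_S\mathcal L_{S'})\le\exp(Cb^2|I|),$$
with $C$ independent of $c_0$.

For independent $S$ and $S'$, the overlap $|I|$ is binomial with parameters $\kappa$ and $1/p_0$. The chi-square divergence of $E_SP_S^{\otimes2n}$ from $\bar P^{\otimes2n}$ is thus at most
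$$\exp\{(\kappa/p_0)\,e^{2Cc_0L}\}-1. \tag{S5}$$
Now $\kappa\le2n^{1-\varepsilon_0}$ and $p\ge n^2$ imply $\kappa/p_0\le Cp^{-\varepsilon_0}$ and $L\le\frac32\log p$. For small $c_0$, (S5) tends to zero.

Together with Step 3, this shows that the total variation distance between $E_SP_S^{\otimes2n}$ and $P_0^{\otimes2n}$ tends to zero. The two error probabilities of any test therefore sum to at least $1-o(1)$. Apply this to the test that selects the coefficient value nearer to $\tilde\beta$, and use (S4). ∎

### S2.2 Proof of Theorem 3(b)

Keep $a_l$, $b$ and $S$ as above. Let $X$ be Bernoulli with mean $1/2$, and let $Z_l=X\sigma_l$ for independent uniform signs $\sigma_l$. Use the failure hazard $\prod_{l\in S}\{1+a_l(t)Z_l\}$ and again make the total exit hazard equal to 4.

This is a Cox model with $\lambda_0=1$, the same nuisance coefficients, and
$$\beta(t)=\tfrac12\sum_{l\in S}\log\{1-a_l(t)^2\}\le-s_0a^2/4\le-c_0r^2/16 .$$
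Here we used $\sum_j\chi(u-j)^2\ge1/2$. We have $|\beta^{(j)}|\le Csa^2J^j$ and $\operatorname{Var}(v^\top W)=v_1^2/4+\|v_Z\|_2^2/2$. Conditions (A1)–(A4) follow as in Step 2.

Take as reference the law with the same covariates and exit hazard, and with failure hazard one. Under this law $B_n=0$. Integrating out the signs outside $I=S\cap S'$ gives
$$E(\mathcal L_S\mathcal L_{S'})\le1+C\int_0^1\Big\{\prod_{l\in I}(1+a_l(t)^2)-1\Big\}dt\le\exp(Cb^2|I|).$$
Hence (S5) applies again. Under the alternatives, $B_n(1)\le-cr^2$ with probability tending to one, because $\bar N(1)$ is bounded away from zero with such probability. The same testing argument completes the proof. ∎

### S2.3 Proof of Corollary 2

Write $n_\alpha=n^{2\alpha/(4\alpha+1)}$ and note that $L\asymp\log p$. Sufficiency is Theorem 1 with $m\asymp n$. For constant $\beta$, divide by $\bar N(1)$.

Suppose $V/n_\alpha\to\infty$ along a subsequence. The model classes increase with $s$, and $L=O(n_\alpha)$. We may therefore reduce $s$ so that $V/n_\alpha$ diverges as slowly as we wish. Since
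$$sr_n^2=(V/n_\alpha)^{(4\alpha+1)/(2\alpha+1)}/L,$$
the conditions of Theorem 3 then hold. Its first bound, multiplied by $\sqrt n$, is $c(V/n_\alpha)^{(4\alpha+1)/(4\alpha+2)}\to\infty$. This excludes root-$n$ estimation of a constant $\beta$, and hence of $B_n(1)=\beta\bar N(1)$.

For the last claim, reduce $s$ to $\min\{s,\max(3,\lfloor n_\alpha/L\rfloor)\}$. Theorem 3(b) applies. We still have $V/n^{(2\alpha-1)/(4\alpha)}\to\infty$, which is equivalent to $\sqrt n\,r_n^2\to\infty$. ∎
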